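# More Posterior Draws Can Hurt: Nearly Tight Bounds for Information Gain per Unit Cost under Log-concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

When exploration must be paid for, a natural way to learn a contextual policy is to maximize information gain about the optimal action per unit cost. This rule has been analyzed for the exact gain, but it is run on an estimate from $K$ posterior draws. We determine its worst-case Bayesian simple regret for every $K\ge2$, up to logarithmic factors, in linear contextual bandits with log-concave priors and binary rewards whose success probabilities lie in $[1/4,3/4]$. With dimension $d$, $A$ actions, cost ratio $\gamma$, $N\ge d$ rounds, and $\min\{A,d\}$ at least logarithmically large, the rate is
$$\min\Big\{1,\sqrt{\gamma d\min\{A,d,\sqrt K\}/N}\Big\}.$$
The known $\sqrt{\gamma d^2/N}$ guarantee is therefore nearly tight with only $d$ actions, and two draws improve on the exact gain by a factor of about $d$ in sample size. We also prove matching bounds under a cap on the entropy of the optimal policy. Finally, the lower bound for the exact gain extends to the fully planned, context-aware experiment that maximizes information about the optimal policy within a budget.

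## 1 Introduction

Experiments that compare personalized interventions often mix cheap treatments with expensive ones. The manuscript *Resource-efficient Pure Exploration for Contextual Bandits* (Anonymous), which we call REPE, asks how to learn a good policy for a contextual multi-armed bandit (CMAB) when actions have different costs. Its Bayesian algorithm, IG_COST, divides each action's information gain by its cost and plays the largest ratio. For linear rewards, Theorem 6.2 of REPE bounds the simple regret by $\widetilde O(\sqrt{\gamma d^2/N})$.

Three ways of improving on this suggest themselves. The analysis might be loose, since static designs need only $\widetilde O(d/\epsilon^2)$ samples when there are polynomially many contexts and actions (Zanette et al., 2021). The gain might be computed more accurately, since the implementation uses ten posterior draws. Or, as REPE proposes in its conclusion, the algorithm might account for other contexts and plan over longer horizons.

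Consider, however, a program with many expensive treatments, each offered in two nearly equivalent variants. Suppose a cheap action reveals which variant suits a given person. The variant is part of the identity of the best action, so an exact information maximizer can spend its whole budget on it. A crude estimate of the gain behaves differently. It is biased upward for actions with uncertain rewards, and this bias works as an exploration bonus. We quantify both effects.

Our contributions, all for binary linear rewards and log-concave priors, are as follows:

- We bound the worst-case regret of IG_COST from above and below for every number of draws $K\ge2$. The bounds match up to logarithms when $N\ge d$ and $\min\{A,d\}$ is at least logarithmic. The required sample size *grows* like $\sqrt K$ until $K$ reaches $\min\{A,d\}^2$.
- Under the same conditions, we find when accuracy helps. If the optimal policy has entropy at most $H$, the exact gain is the best choice when $H\min\{A,d\}<d$, and two draws are the best choice otherwise, in the worst case and up to logarithms.
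- We show that context awareness and full planning do not improve the worst-case rate of information maximization. The best adaptive experiment for that objective can need about $\min\{A,d\}$ times the budget that suffices for a rule that ignores costs.

## 2 Related Work

**Pure exploration in CMABs.** REPE and He-Yueya et al. (2025) study policy learning with heterogeneous costs. Zanette et al. (2021) give static designs that are minimax optimal, up to logarithms, without costs. We know of no earlier lower bound for IG_COST and no guarantee for its sampled version.

**Information-directed sampling.** Information about the optimizer is the objective of entropy search (Hennig & Schuler, 2012) and is central to information-directed sampling, or IDS (Russo & Van Roy, 2018). The sampled estimator comes from the latter paper. Our upper bound uses the trace inequality and chain-rule argument of Russo & Van Roy (2016). The closest lower bounds are those of Hao et al. (2022). They concern the cumulative regret of IDS when it considers only the current context, on instances where context awareness helps. Our lower bound survives context awareness.

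**Monte Carlo approximation.** Kirschner et al. (2021) observe that a sampled gain becomes unstable over long horizons. Elahi et al. (2026) bound the effect of sampling error on IDS in causal bandits, treating it as a perturbation of the exact algorithm. A perturbation bound cannot show that the sampled rule outperforms the exact one. With two draws, IG_COST resembles query by committee (Seung et al., 1992).

**Information of little value.** Work on satisficing recognizes that the optimal action can encode many unimportant bits (Russo & Van Roy, 2022; Arumugam & Van Roy, 2021). Astudillo et al. (2021) use cheap, low-variance points to defeat expected improvement per unit cost. Xu (2026) uses many low-value actions to defeat optimistic algorithms. Our instances share these ideas. What is new here is the matching rate in $K$, the analysis of the bias as a bonus, and the lower bound for optimal planning.

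## 3 Setting

Contexts are drawn i.i.d. from a distribution $\mu$ on a finite set. Each context $s$ offers at most $A$ actions, where $A\ge2$. Actions have known features $\phi(s,a)\in\mathbb R^d$ and known costs $c(s,a)\in[1,\gamma]$. A reward lies in $\{-1,1\}$ and has mean $\phi(s,a)^\top\theta$. The known prior on $\theta$ has a log-concave density with bounded support, on which $|\phi(s,a)^\top\theta|\le1/2$.

The value of a policy is $V(\pi)=\mathbb E_{s\sim\mu}[\phi(s,\pi(s))^\top\theta]$. The optimal policy $\pi^\star$ breaks ties by a fixed order on actions. Let $\mathcal F_n$ be the data from the first $n$ rounds, and let $\hat\pi$ be greedy for $\mathbb E[\theta\mid\mathcal F_N]$. The Bayesian simple regret is
$$R_N=\mathbb E[V(\pi^\star)-V(\hat\pi)].$$
We write $\mathcal I(d,A,\gamma,H)$ for the class of instances in which $\pi^\star$ has entropy at most $H$. Throughout, $2\log A\le H\le\infty$.

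**Notation.** Logarithms are natural, and $\mathbb I$ denotes mutual information. The symbols $\lesssim,\gtrsim$ hide absolute constants, and $\widetilde O,\widetilde\Theta$ also hide powers of $L$. We set
$$\psi=\min\{A,d\},\qquad h=\min\{H,d\},\qquad L=\log(eAN\gamma).$$

## 4 Algorithms

### 4.1 Information Gain per Unit Cost

In context $s$, the algorithm IG_COST($K$), which is Algorithm 3 of REPE, proceeds as follows.

1. Draw $\theta^1,\dots,\theta^K$ independently from the posterior.
2. For each action $a$, compute the mutual information $\hat g_a$ between the optimal action in $s$ and the reward of $a$, as if $\theta$ were uniform on these draws.
3. Play an action maximizing $\hat g_a/c(s,a)$.

Ties go to a cheapest action and then follow the fixed order. The upper bound below holds for any tie rule. IG_COST($\infty$) uses the posterior itself in step 2. This is the version analyzed in REPE.

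### 4.2 Context-Aware and Planned Exploration

The *context-aware rule* maximizes the exact information about the whole policy $\pi^\star$ per unit cost in each round.

A *budget-$N$ strategy* is any adaptive, possibly randomized, rule that knows the instance, plays one action per arriving context until it stops, and spends at most $N$ in total. An *information-optimal plan* is a budget-$N$ strategy that maximizes the mutual information between $\pi^\star$ and all its data.

## 5 Hard Instances

Both constructions have $J$ equally likely contexts and independent parameters
$$w_i\sim\mathrm{Unif}[\eta,\eta+\epsilon]\quad(i\in[k]),\qquad u_{jl}\sim\mathrm{Unif}[-\eta,\eta]\quad(j\in[J],\ l\in[\ell]).$$
Here $k\ge2$ and $0<\eta,\epsilon\le1/8$. Context $j$ offers two kinds of action:

- $\ell$ *cheap* actions, listed first, with cost $1$ and means $u_{jl}$;
- $kq$ *expensive* actions $(i,y)\in[k]\times[q]$, with cost $\gamma$ and means $w_i+\zeta_{jy}$.

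The variant effects $\zeta_{jy}$ will be independent of $w$, with $|\zeta_{jy}|\le\epsilon/k$ and $\sum_y\zeta_{jy}=0$. Almost surely the optimal action is therefore expensive, and its first coordinate is $i^\star=\arg\max_iw_i$. Cheap actions say nothing about $i^\star$. Unused uniform coordinates pad the dimension to $d$, so each prior is uniform on a convex body.

### 5.1 Type I: Relevant but Nearly Worthless Information

Take $\ell=1$, $q=2$ and $\zeta_{j1}=-\zeta_{j2}=\delta u_{j1}$, where $0<\delta\le\epsilon/k$. The cheap action reveals the better variant, with gain of order $\eta^2$. An expensive action has gain only of order $\epsilon^2/k$, because its treatment is rarely the best one.

Sampling adds a bias of order $\epsilon^2k/K$ to the latter gain. Balancing the two terms suggests $k\approx\sqrt K$, which is the source of the exponent in our rate.

### 5.2 Type II: Irrelevant Information

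Take $\zeta_{jy}=\langle e_y,z\rangle$. Here $e_1,\dots,e_q$ are $q\ge2$ equally spaced unit vectors in the plane, and $z$ is an independent parameter, uniform on the disc of radius $\epsilon/k$. The optimal policy has entropy $\log(kq)$. Cheap actions now have zero true gain, and only the sampling bias makes them attractive.

## 6 Theoretical Guarantees

Define
$$\Lambda_K=h\min\{\psi,\sqrt K\}+d\min\Big\{1,\frac{A\psi}{K}\Big\},\qquad K\in\{2,3,\dots,\infty\}.$$

**Theorem 6.1 (Regret for every number of draws).** *There is an absolute constant $C_0$ such that the following hold for IG_COST($K$).*

*(a) For every $N\ge1$ and every instance in $\mathcal I(d,A,\gamma,H)$,*
$$R_N\lesssim L^5\sqrt{\gamma\Lambda_K/N}.$$

*(b) If $N\ge d$ and $\psi\ge C_0L$, then some instance in $\mathcal I(d,A,\gamma,H)$, depending on $N$ and $K$, has*
$$R_N\gtrsim\min\Big\{1,\ L^{-3}\sqrt{\gamma\Lambda_K/N}\Big\}.$$

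We discuss the theorem under the conditions of (b), with $N$ large enough that the rates are below $1$. Without an entropy cap, $\Lambda_K$ is within a factor of two of $d\min\{\psi,\sqrt K\}$. For $A=d$ this gives:

| Posterior draws | Worst-case regret |
|---|---|
| $K=2$ | $\widetilde\Theta\big(\sqrt{\gamma d/N}\big)$ |
| $2\le K\le d^2$ | $\widetilde\Theta\big(K^{1/4}\sqrt{\gamma d/N}\big)$ |
| $K\ge d^2$, or the exact gain | $\widetilde\Theta\big(\sqrt{\gamma d^2/N}\big)$ |

The linear bound in Theorem 6.2 of REPE thus has the right joint dependence on $\gamma$, $d$ and $N$. The smaller rate $\sqrt{\gamma d/N}$ printed at the end of its Appendix B.2 cannot hold for the exact gain. It does hold for two draws. For bounded $\gamma$, that rate is minimax optimal up to logarithms (Appendix B.4).

With an entropy cap, $\Lambda_2$ is of order $d$ and $\Lambda_\infty=h\psi$. Every $K$ satisfies $\Lambda_K\ge\min\{d,h\psi\}$: the second term equals $d$ if $K\le A\psi$, and the first equals $h\psi$ otherwise. One of the two extremes is therefore always best, up to logarithms.

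Our second result addresses the extensions proposed in REPE.

**Theorem 6.2 (Context awareness and planning).** *Let $\psi\ge8$ and $N\ge d$. There is an instance in $\mathcal I(d,A,\gamma,\infty)$ on which, with budget $N$, IG_COST($\infty$), the context-aware rule and every information-optimal plan all have Bayesian simple regret*
$$\gtrsim\min\Big\{1,\ L^{-3/2}\sqrt{\gamma\psi d/N}\Big\}.$$
*This holds however the final policy is extracted from the data.*

*In contrast, run IG_COST(2) for $\lfloor N/\gamma\rfloor$ rounds as if all costs were equal. This respects the budget and has regret $\lesssim L^5\sqrt{\gamma d/N}$ on every instance in the class.*

The main step in the upper bound is a dichotomy for log-concave posteriors (Lemma B.1). Either the reward uncertainty is nearly low-dimensional, so that some action has a large estimated gain, or substantial variance remains after conditioning on each plausible optimal action. In the second case, each distinct optimal action among the draws adds to the bias. The planning bound uses an exchange argument that replaces expensive observations by simulated ones. Full proofs are in Appendix B.

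## 7 Discussion and Conclusion

In our setting, the extra dimension factor in the guarantee for IG_COST comes from its objective. Information about the optimal policy gives the same weight to a bit that changes the value by $\epsilon$ and a bit that barely changes it. Optimizing this objective more accurately, or over a longer horizon, leaves the factor in place. Using few draws removes it, at the price of no longer benefiting from a low-entropy optimal policy.

These are worst-case statements, and they do not predict the best $K$ on a particular dataset. We have not optimized the logarithms or treated logistic rewards. The exponent in $\sqrt K$ needs an assumption on the prior: without log-concavity, the lower bound holds with $K$ in place of $\sqrt K$ once $K\gtrsim L$ (Appendix B.4). A matching upper bound for arbitrary priors remains open.

## References

Anonymous. Resource-efficient pure exploration for contextual bandits. Manuscript under double-blind review.

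D. Arumugam and B. Van Roy. The value of information when deciding what to learn. *NeurIPS*, 2021.

R. Astudillo, D. Jiang, M. Balandat, E. Bakshy, and P. Frazier. Multi-step budgeted Bayesian optimization with unknown evaluation costs. *NeurIPS*, 2021.

M. Q. Elahi, M. Kocaoglu, and M. Ghasemi. Information-directed sampling for causal bandits. arXiv:2607.15577, 2026.

B. Hao, T. Lattimore, and C. Qin. Contextual information-directed sampling. *ICML*, 2022.

J. He-Yueya, J. Lee, M. Jörke, and E. Brunskill. Cost-aware near-optimal policy learning. *AAAI*, 2025.

P. Hennig and C. J. Schuler. Entropy search for information-efficient global optimization. *JMLR*, 13, 2012.

J. Kirschner, T. Lattimore, C. Vernade, and C. Szepesvári. Asymptotically optimal information-directed sampling. *COLT*, 2021.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

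D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 66(1), 2018.

D. Russo and B. Van Roy. Satisficing in time-sensitive bandit learning. *Mathematics of Operations Research*, 47(4), 2022.

H. S. Seung, M. Opper, and H. Sompolinsky. Query by committee. *COLT*, 1992.

Y. Xu. Bellman-sufficient information complexity. arXiv:2606.11171, 2026.

A. Zanette, K. Dong, J. Lee, and E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

## A Algorithm Details and Standard Facts

Throughout the appendices, $t=\lceil3L\rceil$ and $\xi=A^2e^{-t}$. In particular, $e^{-t}\le(eAN\gamma)^{-3}$.

### A.1 Information Gain as a Between-Class Variance

Fix a history and a context $s$. Let $\theta$ follow the posterior, with mean $\bar\theta$, and let $B$ be its optimal action in $s$. We call each set $\{B=b\}$ a *class*, and we ignore classes of probability zero. Define
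$$X_a=\phi(s,a)^\top(\theta-\bar\theta),\qquad \sigma_a^2=\mathbb EX_a^2,\qquad p_b=\mathbb P(B=b).$$
Let $m_{ab}$ and $\tau_{ab}^2$ be the mean and variance of $X_a$ given $B=b$, and put $v_a=\sum_bp_bm_{ab}^2$. Note that $|X_a|\le1$.

Suppose $K_b$ of the draws fall in class $b$. Put $\hat p_b=K_b/K$, and let $\hat\kappa$ count the occupied classes. For a function $Y$ of $\theta$, let $\langle Y\rangle_b$ be its average over the draws in class $b$ and $\langle Y\rangle$ its average over all draws. Define
$$\hat v(Y)=\sum_b\hat p_b\big(\langle Y\rangle_b-\langle Y\rangle\big)^2,\qquad\hat v_a=\hat v(X_a).$$
Then $\sqrt{\hat v}$ is a seminorm that vanishes on constants, and $\hat v(Y)\le\sum_b\hat p_b\langle Y\rangle_b^2\le\langle Y^2\rangle$. Merging classes cannot increase $\hat v$. For $K=\infty$ we read $\hat v_a=v_a$.

For laws on $\{-1,1\}$ with means $x,y\in[-1/2,1/2]$, Pinsker's inequality and the $\chi^2$ bound give
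$$\tfrac12(x-y)^2\le\mathrm{kl}(x,y)\le\tfrac43(x-y)^2.\tag{1}$$
The gain $\hat g_a$ is the average divergence of a class's reward law from the overall reward law. Hence
$$\tfrac12\hat v_a\le\hat g_a\le\tfrac43\hat v_a.\tag{2}$$

### A.2 Standard Facts

We use the following facts from Section 5 of Lovász & Vempala (2007).

- **(F1)** Log-concavity is preserved by products, linear images and conditioning on convex sets.
- **(F2)** A centered log-concave real variable $Y$ with variance at most $\sigma^2$ satisfies $\mathbb P(|Y|>x\sigma)\le e^{1-x}$.
- **(F3)** A log-concave density on $\mathbb R^n$ with identity covariance is at most $(2^8\sqrt n)^n$.

Each likelihood factor $(1+r\phi^\top\theta)/2$ is log-concave, so every posterior is log-concave. Each class is an intersection of half-spaces and is therefore convex.

Call a class *large* if $p_b\ge e^{-t}$. Integrating (F2) gives
$$m_{ab}^2+\tau_{ab}^2\le(t+3)^2\sigma_a^2\quad\text{for large }b.\tag{3}$$
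Similarly, by a union bound, at most $A$ centered log-concave variables $Z_a$ with variances at most $\rho^2$ satisfy
$$\mathbb E\max_aZ_a^2\le(3+\log A)^2\rho^2\le t^2\rho^2.\tag{4}$$
Finally, a binomial variable $Z$ has $\mathbb Ee^Z\le e^{2\mathbb EZ}$, so
$$\mathbb P(Z>2\mathbb EZ+t)\le e^{-t}.\tag{5}$$

## B Proofs of Theoretical Results

### B.1 Upper Bound

Fix a history, a context and a finite $K$. Let $D=\mathbb EX_B$. Since $\max_a\phi(s,a)^\top\bar\theta\ge\mathbb E[\phi(s,B)^\top\bar\theta]$, the posterior regret of the greedy action is at most $D$. In particular, $0\le D\le1$.

Define the effective number of classes
$$\kappa=\sum_b\min\{1,Kp_b\}\in[1,\min\{A,K\}].$$
Class $b$ is occupied with probability between $\frac12\min\{1,Kp_b\}$ and $\min\{1,Kp_b\}$. In the next two lemmas, expectations are over the draws.

**Lemma B.1 (Regret forces a large estimated gain).** *Let $G=\mathbb E\max_a\hat v_a$. Then*
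$$D^2\le4\min\{\kappa,d\}\,G\qquad\text{and}\qquad D^2\,\frac{\kappa}{K}\lesssim t^4G+\xi.$$

*Proof.* Let $Y=(Y_a)$ be a family of functions spanning a space of dimension at most $d'$. Define
$$\hat D(Y)=\sum_b\hat p_b\big(\langle Y_b\rangle_b-\langle Y_b\rangle\big).$$
Consider the matrix indexed by occupied classes with entries $\sqrt{\hat p_a\hat p_b}\,(\langle Y_a\rangle_b-\langle Y_a\rangle)$. Its trace is $\hat D(Y)$, its rank is at most $\min\{\hat\kappa,d'\}$, and its squared Frobenius norm is $\sum_a\hat p_a\hat v(Y_a)$. As in Russo & Van Roy (2016), it follows that
$$\hat D(Y)\le\sqrt{\min\{\hat\kappa,d'\}\max_a\hat v(Y_a)}.\tag{6}$$

Writing $B_\alpha$ for the class of $\theta^\alpha$, we have
$$\hat D(X)=\frac1K\sum_\alpha X_{B_\alpha}(\theta^\alpha)-\frac1{K^2}\sum_{\alpha,\beta}X_{B_\alpha}(\theta^\beta).$$
Terms with $\alpha\ne\beta$ have mean zero, so $\mathbb E\hat D(X)=(1-1/K)D\ge D/2$. The first claim follows from (6), Cauchy–Schwarz and $\mathbb E\hat\kappa\le\kappa$.

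For the second claim we may assume $D>0$. We may also assume $\kappa\ge4$, since otherwise the first claim gives $D^2\le16G$.

Put $\rho=D/(12t^{3/2})$. Select actions $a_1,a_2,\dots$ so that each $X_{a_i}$ is at $L^2$ distance at least $\rho$, under the posterior, from the span of its predecessors. Stop after $t$ selections, or earlier if no action qualifies.

*Case 1: fewer than $t$ actions are selected.* Write $X_a=Y_a+Z_a$, where $Y_a$ is the projection onto the selected span. Each $Z_a$ is a centered affine function of $\theta$ with variance less than $\rho^2$. By (4),
$$\mathbb E\hat D(Z)\le2t\rho,\qquad\mathbb E\max_a\hat v(Z_a)\le t^2\rho^2.$$
Apply (6) to $Y$ and use the seminorm property:
$$\frac D2\le\sqrt t\,\big(\sqrt G+t\rho\big)+2t\rho\le\sqrt{tG}+\frac D4.$$
Thus $D^2\le16tG$, which suffices because $\kappa\le K$.

*Case 2: $t$ actions are selected.* The vector $W=(X_{a_1},\dots,X_{a_t})$ has covariance determinant at least $\rho^{2t}$. By (F3), its density is at most $(2^8\sqrt t/\rho)^t$. Given a large class $b$, its density is therefore at most $(2^8e\sqrt t/\rho)^t$.

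The differential entropy of $W$ given this class is at least minus the logarithm of that bound. It is at most $\frac t2\log(2\pi e\bar\tau_b^2)$, where $\bar\tau_b^2=\frac1t\sum_i\tau_{a_ib}^2$. Hence
$$\bar\tau_b^2\gtrsim\rho^2/t\gtrsim D^2/t^4\quad\text{for every large }b.\tag{7}$$

Given the class labels, the draws are independent. Using $\hat v_a=\sum_b\hat p_b\langle X_a\rangle_b^2-\langle X_a\rangle^2$, we obtain
$$\mathbb E[\hat v_a\mid\text{labels}]=\Big[\sum_b\hat p_bm_{ab}^2-\Big(\sum_b\hat p_bm_{ab}\Big)^2\Big]+\frac1K\sum_{b\text{ occupied}}(1-\hat p_b)\tau_{ab}^2.$$
The bracket is nonnegative. The expected number of occupied large classes is at least $\kappa/2-KAe^{-t}$. Average over $a_1,\dots,a_t$, keep only the large classes, and apply (7) and $\sum_b\hat p_b=1$. This gives
$$G\gtrsim\frac{D^2}{t^4K}\Big(\frac\kappa2-KAe^{-t}-1\Big)\ge\frac{D^2}{t^4}\Big(\frac{\kappa}{4K}-\xi\Big).$$
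Rearranging and using $D\le1$ completes the proof. ∎

**Lemma B.2 (A large estimated gain forces learning).** *For any action $\hat a$ chosen as a function of the draws,*
$$\mathbb E\hat v_{\hat a}\lesssim\mathbb Ev_{\hat a}+t^5\frac\kappa K\,\mathbb E\sigma_{\hat a}^2+\xi.$$

*Proof.* With probability at least $1-3\xi$, the following all hold.

1. $K_b\le2Kp_b+t$ for every $b$, by (5).
2. $\hat\kappa\le2\kappa+t$. To see this, count each class with $Kp_b\ge1$ once, and apply (5) to the number of draws in the other classes.
3. $K_b(\langle X_a\rangle_b-m_{ab})^2\le(t+1)^2\tau_{ab}^2$ for every $a$ and every occupied $b$. Given the labels, $\langle X_a\rangle_b$ is log-concave by (F1) and has variance $\tau_{ab}^2/K_b$, so (F2) applies.

On this event, (3) shows that each occupied large class satisfies
$$\hat p_b\langle X_a\rangle_b^2\le4p_bm_{ab}^2+\frac{2(t+1)^2}{K}(m_{ab}^2+\tau_{ab}^2)\lesssim p_bm_{ab}^2+\frac{t^4\sigma_a^2}{K}.$$
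There are at most $2\kappa+t\le3t\kappa$ such classes. Simultaneously for all $a$, we therefore have
$$\hat v_a\lesssim v_a+t^5\frac\kappa K\sigma_a^2+\sum_{b\text{ not large}}\hat p_b.$$
The last sum has expectation at most $\xi$. Off the event, use $\hat v_a\le1$. ∎

*Proof of Theorem 6.1(a).* Costs lie in $[1,\gamma]$, so by (2) the chosen action satisfies $\max_a\hat v_a\le3\gamma\hat v_{\hat a}$. Put
$$\omega=\frac1{\min\{\kappa,d\}}+\frac\kappa K.$$
The two lemmas give
$$\omega D^2\lesssim t^9\gamma\,\mathbb E\Big[v_{\hat a}+\frac\kappa K\sigma_{\hat a}^2\Big]+t^4\gamma\xi.$$
Since $\kappa\le A$ and $1/\kappa+\kappa/K\ge2/\sqrt K$,
$$\frac1\omega\le\min\{\psi,\sqrt K\},\qquad\frac{\kappa/K}{\omega}\le\min\Big\{1,\frac{A\psi}K\Big\}.$$
Also $\psi\gamma\xi\le1/N$. Therefore
$$D^2\lesssim t^9\gamma\Big(\min\{\psi,\sqrt K\}\,\mathbb Ev_{\hat a}+\min\Big\{1,\frac{A\psi}K\Big\}\mathbb E\sigma_{\hat a}^2\Big)+\frac{t^4}N.\tag{8}$$
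For $K=\infty$, apply (6) with the posterior in place of the draws. This gives $D^2\le\psi\max_av_a\le3\gamma\psi v_{\hat a}$, so (8) holds in that case too.

We now sum over rounds, writing $a_n$ and $D_n$ for the round-$n$ quantities. Given $\mathcal F_{n-1}$, the pair $(s_n,a_n)$ is independent of $\theta$. By (1), data processing and the chain rule,
$$\sum_n\mathbb Ev_{a_n}\le2\,\mathbb I(\pi^\star;\mathcal F_N),\qquad\sum_n\mathbb E\sigma_{a_n}^2\le2\,\mathbb I(\theta;\mathcal F_N).$$

The possible mean-reward functions lie in a sup-norm ball of radius $1/2$ in a space of dimension at most $d$. They therefore contain a $1/N$-net of size at most $(N+1)^d$. Let $\tilde\theta$ be the parameter of a nearest net point to $\theta$. By (1), the data law under $\theta$ has divergence at most $\frac43N\cdot N^{-2}$ from the law under $\tilde\theta$. Hence
$$\mathbb I(\theta;\mathcal F_N)\le d\log(N+1)+\mathbb I(\theta;\mathcal F_N\mid\tilde\theta)\lesssim Ld.$$
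Since $\mathbb I(\pi^\star;\mathcal F_N)$ is at most both this quantity and $H$, it is $\lesssim Lh$. Summing (8) yields $\sum_n\mathbb ED_n^2\lesssim L^{10}\gamma\Lambda_K$.

The posterior mean is a martingale and a maximum is convex, so $R_n$ is nonincreasing. Thus $R_N\le R_{n-1}\le\mathbb ED_n$ for every $n\le N$. Averaging and applying Cauchy–Schwarz finishes the proof. ∎

### B.2 Lower Bound

We use the instances of Section 5, with $J\ell\le d\le N$. Set
$$n_0=\frac{2N}J+t,\qquad\eta^2=\frac1{200\,t\,n_0}\ \ge\ \frac{J}{400\,t^2N}.\tag{9}$$

Call a history *cheap* if it contains only cheap actions. After a cheap history, the $u_{jl}$ remain independent of each other and of the other parameters, which retain their prior. Call such a history *flat* if the posterior density of every $u_{jl}$ is within a factor of two of its prior density.

**Lemma B.3.** *(i) After a cheap history, every decision policy has posterior regret at least $\epsilon/6$.*

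*(ii) For any strategy, with probability at least $1-3de^{-t}$, every cheap history that it produces in $N$ rounds is flat.*

*Proof.* (i) In context $j$, the posterior mean of the optimal reward is
$$\eta+\frac{k}{k+1}\epsilon+\mathbb E\max_y\zeta_{jy}.$$
Every action has posterior mean at most $\eta+\epsilon/2+\mathbb E\max_y\zeta_{jy}$. The difference is at least $\epsilon/6$.

(ii) Given $u$, draw an i.i.d. sequence of rewards for each cheap action in advance, and reveal its entries as they are needed. By (5), every context appears at most $n_0$ times, except with probability $Je^{-t}$. By Hoeffding's maximal inequality, except with probability $2de^{-t}$, all partial sums $S_n$ with $n\le n_0$ satisfy
$$|S_n|\le n_0\eta+\sqrt{2n_0t}.$$
We have $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. So for every $u\in[-\eta,\eta]$,
$$\Big|\sum_{i\le n}\log(1+r_iu)\Big|\le2n_0\eta^2+\eta\sqrt{2n_0t}\le0.11.$$
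The posterior density is therefore within a factor $e^{0.22}<2$ of the prior density. ∎

**Lemma B.4.** *After a cheap history, with probability at least $1-3\xi$, every expensive action satisfies*
$$\hat v_a\lesssim\epsilon^2\Big(\frac1k+\frac{t\hat\kappa}K\Big).$$
*For $K=\infty$, the bound $v_a\lesssim\epsilon^2/k$ holds surely.*

*Proof.* The variant effect contributes at most $\epsilon/k$ to $\sqrt{\hat v_a}$. It suffices to consider $Y=w_i-\mathbb Ew_i$.

In a class with $i^\star=i$, the mean of $Y$ has absolute value at most $\epsilon/2$. In every other class it is $-\epsilon/(2k+2)$. This proves the claim for $K=\infty$.

For finite $K$, (5) bounds the fraction of draws with $i^\star=i$ by $2/k+t/K$, except with probability $e^{-t}$. Given the labels, Hoeffding's inequality gives
$$K_b\big(\langle Y\rangle_b-\mathbb E[Y\mid B=b]\big)^2\le\epsilon^2t/2,$$
except with probability $2e^{-t}$ for each occupied $b$. Take a union bound over $i$ and $b$, and substitute into $\hat v(Y)\le\sum_b\hat p_b\langle Y\rangle_b^2$. ∎

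*Proof of Theorem 6.1(b).* We will choose $\epsilon$ so that, after every flat history and in every context, the algorithm plays a cheap action with probability at least $1-5\xi$. The whole run is then cheap with probability at least $1-5N\xi-3de^{-t}\ge1/2$. Lemma B.3 gives
$$R_N\ge\epsilon/12.\tag{10}$$
By (2), a cheap action is played whenever some cheap $\hat v_a$ exceeds $3/\gamma$ times every expensive one. Below, $c_0$ is a sufficiently small absolute constant.

*Type I, for $64t\le K\le\infty$.* Take
$$J=\lfloor h/2\rfloor,\qquad k=\lfloor\min\{\psi/4,\sqrt K\}\rfloor.$$
There are $2k+1\le A$ actions and $k+J\le d$ parameters. The entropy of $\pi^\star$ is $\log k+J\log2\le H$.

After a flat history, each of the events $\{u_{j1}\ge\eta/2\}$ and $\{u_{j1}\le-\eta/2\}$ has probability at least $1/8$. By Chernoff's bound, each receives at least $1/16$ of the draws, except with total probability $2e^{-K/64}\le2e^{-t}$.

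Merge the classes according to the sign of $u_{j1}$. Both groups then have weight at least $1/16$, and their means differ by at least $\eta/16$. So the cheap action has $\hat v_a\gtrsim\eta^2$. For $K=\infty$ this holds surely.

Since $\hat\kappa\le2k$ and $k^2\le K$, Lemma B.4 gives $\hat v_a\lesssim t\epsilon^2/k$ for expensive actions. We may therefore take
$$\epsilon^2=\min\Big\{\frac1{64},\frac{c_0\gamma k\eta^2}t\Big\}\gtrsim\min\Big\{1,\frac{\gamma h\min\{\psi,\sqrt K\}}{t^3N}\Big\}.\tag{11}$$

*Type II, for $2\le K<\infty$.* For a large absolute constant $C_1$, take
$$\ell=\lceil C_1t\rceil,\quad J=\Big\lfloor\frac d{2\ell}\Big\rfloor,\quad k=\Big\lfloor\frac\psi4\Big\rfloor,\quad q=\Big\lfloor\frac A{2k}\Big\rfloor.$$
For $C_0$ large enough, $J\ge1$, there are $\ell+kq\le A$ actions, and there are $J\ell+k+2\le d$ parameters. Also $kq\ge A/4$, and the entropy of $\pi^\star$ is at most $\log A$.

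After a flat history, the class labels are uniform on $kq$ values and independent of the drawn $u$-coordinates. Put $M=\min\{kq,K\}$. We claim that $\hat\kappa\gtrsim M/t$, except with probability $e^{-t}$. This is immediate if $M\le20t$. Otherwise each of the first $\lfloor M/2\rfloor$ draws opens a new class with conditional probability at least $1/2$, and Hoeffding's inequality proves the claim.

Since $K/(kM)\lesssim1+K/(A\psi)$, Lemma B.4 now gives, for all expensive actions,
$$\hat v_a\lesssim\frac{t\epsilon^2}{\min\{1,A\psi/K\}}\cdot\frac{\hat\kappa}K.\tag{12}$$

If $\hat\kappa=1$, all estimated gains vanish and the tie rule selects a cheap action. Otherwise, condition on the labels and fix a cheap action $a$. We can write $K\hat v_a=x^\top Px$. Here $P$ is the orthogonal projection onto vectors that are constant on classes and sum to zero, so its rank is $m=\hat\kappa-1$. The entries of $x$ are i.i.d., centered and bounded by $2\eta$. By flatness their variance satisfies $\sigma^2\ge\eta^2/6$. Thus
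$$\mathbb E[x^\top Px]=\sigma^2m,\qquad\mathbb E[(x^\top Px)^2]\le\sigma^4(m^2+2m)+m\,\mathbb Ex_1^4\lesssim\eta^4m^2.$$
By Paley–Zygmund, $\hat v_a\ge\eta^2\hat\kappa/(24K)$ with probability at least an absolute constant.

Given the labels, these events are independent across the $\ell$ cheap actions. For $C_1$ large enough, at least one occurs, except with probability $e^{-t}$. Comparing with (12), we may take
$$\epsilon^2=\min\Big\{\frac1{64},\frac{c_0\gamma\eta^2\min\{1,A\psi/K\}}t\Big\}\gtrsim\min\Big\{1,\frac{\gamma d\min\{1,A\psi/K\}}{t^4N}\Big\}.\tag{13}$$

*Conclusion.* If $K\ge64t$, use the instance corresponding to the larger term of $\Lambda_K$. If $K<64t$, then $K\le A\psi$ for $C_0$ large enough, and $\Lambda_K\le9d\sqrt t$. In that case use Type II. Equations (10), (11) and (13) give the claim. ∎

### B.3 Context-Aware and Planned Exploration

*Proof of Theorem 6.2.* The upper bound is trivial if $N<\gamma$. Otherwise it follows from Theorem 6.1(a) with unit costs.

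For the lower bound, use Type I with $J=\lfloor d/2\rfloor$ and $k=\lfloor\psi/4\rfloor$. Take $\eta$ and $\epsilon$ from (9) and (11), with $h=d$ and $K=\infty$. The Type I argument needs only $\psi\ge8$ here. It holds for every $0<\delta\le\epsilon/k$ and remains valid if $c_0$ is decreased. This proves the claim for IG_COST($\infty$).

Let $S=(\operatorname{sign}u_{j1})_{j\in[J]}$. Almost surely, $\pi^\star$ and $Z=(i^\star,S)$ determine each other. After a cheap history, the signs in other contexts are independent of $(w,u_{j1})$. A reward in context $j$ therefore carries the same information about $\pi^\star$ as about $\pi^\star(j)$. So the context-aware rule agrees with IG_COST($\infty$) on cheap histories and has the same lower bound.

It remains to treat plans. For a budget-$N$ strategy $\mathcal P$, let $\mathcal F$ be its data, $T$ its number of expensive plays, and $I_\delta(\mathcal P)=\mathbb I(Z;\mathcal F)$.

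We first work with $\delta=0$, keeping the target $Z$. The likelihood then factorizes between $w$ and $u$, so
$$I_0(\mathcal P)=\mathbb I(i^\star;\mathcal F)+\mathbb I(S;\mathcal F).\tag{14}$$

*Step 1: expensive plays yield little information, however they are chosen.* Let $Q$ be the law of $\mathcal F$, and $Q_i$ its law given $i^\star=i$. Then $Q_i\le kQ$. For $0<x\le k$,
$$x\log x-x+1\le4\log(ek)\,(x-1-\log x).$$
For $x\le4$ this follows by comparing second derivatives, since both sides vanish to first order at $1$. For $x\ge4$, use $x-1-\log x\ge x/3$. Integrating with $x=dQ_i/dQ$ gives
$$\mathrm{KL}(Q_i\|Q)\le4\log(ek)\,\mathrm{KL}(Q\|Q_i).$$

Write $w_{i'}=\eta+\epsilon U_{i'}$. Let $U_*$ be independent of everything else and distributed as the maximum of $k$ independent uniforms on $[0,1]$. Define
$$w^{(i)}_i=\eta+\epsilon U_*,\qquad w^{(i)}_{i'}=\eta+\epsilon U_*U_{i'}\quad(i'\ne i).$$
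Then $w^{(i)}$ has the law of $w$ given $i^\star=i$. Moreover, $\mathbb E(1-U_*)^2=2/((k+1)(k+2))\le1/k$.

Let $T_i$ count the plays of treatment $i$ in the run under $(w,u)$, which is independent of $U_*$. Joint convexity of relative entropy, the chain rule and (1) give
$$\mathrm{KL}(Q\|Q_i)\le\frac43\,\mathbb E\sum_{i'}T_{i'}\big(w_{i'}-w^{(i)}_{i'}\big)^2\le\frac43\epsilon^2\Big(\mathbb ET_i+\frac{\mathbb ET}k\Big).$$
Averaging over $i$ and using (11),
$$\mathbb I(i^\star;\mathcal F)\lesssim\frac{t\epsilon^2}k\,\mathbb ET\le c_0\gamma\eta^2\,\mathbb ET.\tag{15}$$

*Step 2: the same resources buy more information from cheap plays.* Define a strategy $\mathcal P'$ that draws an independent copy $w'$ of $w$ and simulates $\mathcal P$ as follows.

- When $\mathcal P$ requests the cheap action, $\mathcal P'$ plays it and passes on the reward.
- When $\mathcal P$ requests an expensive action, $\mathcal P'$ passes on a reward simulated from $w'$. It actually plays the cheap action and sets that reward aside.
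- After $\mathcal P$ stops, $\mathcal P'$ plays $(\lfloor\gamma\rfloor-1)T$ further cheap rounds and sets their rewards aside too.

This strategy respects the budget and sets aside $\lfloor\gamma\rfloor T\ge\gamma T/2$ rewards. Jointly with $u$, the simulated transcript has the same law as $\mathcal F$. Conditioning on the internal randomness of $\mathcal P'$ does not change the information in its data, because the posterior depends only on those data.

Reveal the contexts and the simulated transcript first. They carry information $\mathbb I(S;\mathcal F)$ about $S$. Then reveal the set-aside rewards one at a time. These influenced no decision, so given $u$ they are fresh independent observations.

At most one real reward is revealed per round, and there are at most $N$ rounds. The proof of Lemma B.3(ii) therefore applies in this order of revelation. Whenever the posterior is flat, the Type I calculation shows that the next reward carries information $\gtrsim\eta^2$ about $S$. Since $T\le N$, the chain rule gives an absolute constant $c_1>0$ such that
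$$I_0(\mathcal P')\ge\mathbb I(S;\mathcal F)+c_1\gamma\eta^2\big(\mathbb ET-3Nde^{-t}\big).$$
We have $3Nde^{-t}\le1/16$. For $c_0$ small enough, (14) and (15) now imply
$$I_0(\mathcal P')-I_0(\mathcal P)\ge\frac{c_1}2\gamma\eta^2\Big(\mathbb ET-\frac18\Big).\tag{16}$$

*Step 3: return to $\delta>0$.* For every strategy, coupling the rewards shows that the laws of $(Z,\mathcal F)$ under $\delta$ and under $0$ are within total variation distance $N\delta$. The pair ranges over a fixed finite set, and mutual information is uniformly continuous on the corresponding simplex. Thus $I_\delta(\mathcal P)$ and $\mathbb E_\delta T$ converge as $\delta\to0$, uniformly over strategies.

Fix a sufficiently small $\delta>0$. By (16), every maximizer of $I_\delta$ has $\mathbb E_0T\le1/4$, and hence $\mathbb E_\delta T\le1/2$. With probability at least $1/2$ it never plays an expensive action. By Lemma B.3(i), its regret is at least $\epsilon/12$, and (11) completes the proof. ∎

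### B.4 Two Supplementary Bounds

**A lower bound for all algorithms.** We include this standard benchmark for completeness. Take $J=d\le N$ contexts, each with two actions of means $\pm u_j$, where the $u_j$ are independent and uniform on $[-\eta,\eta]$ with $\eta$ from (9). Both actions give the same observation up to sign.

The proof of Lemma B.3(ii) shows that, for any algorithm, the final posterior is flat with probability at least $1/2$. On that event, the posterior regret in context $j$ is at least
$$\mathbb E|u_j|-|\mathbb Eu_j|=2\min\{\mathbb Eu_j^+,\mathbb Eu_j^-\}\ge\eta/8.$$
Every algorithm therefore has $R_N\gtrsim L^{-1}\sqrt{d/N}$ on this instance.

**Priors that are not log-concave.** Assume the conditions of Theorem 6.1(b), and let $K\ge64t$. In Type I, replace the prior on $w$ by $w_i=\eta+\epsilon\mathbf 1\{i=i^\star\}$, with $i^\star$ uniform on $[k]$.

By (5), the bound in Lemma B.4 improves to $\hat v_a\lesssim\epsilon^2(1/k+t/K)$. After a cheap history the regret is at least $\epsilon(1-1/k)$. The Type I proof then goes through with $k=\lfloor\min\{\psi/4,K\}\rfloor$ and gives
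$$R_N\gtrsim\min\Big\{1,\ L^{-3/2}\sqrt{\gamma h\min\{\psi,K\}/N}\Big\}.$$
So Theorem 6.1(a) does not extend to arbitrary priors.
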